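# The Price of Selecting Among Near-Optimal Information Bottleneck Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bootstrapped Information Bottleneck (BIB) chooses among $K$ trained encoders using a separate 95% confidence ellipse for each. We determine what this choice must cost. Suppose there are at most $M$ classes and every encoder is within $\varepsilon\in(0,1/4]$ of minimizing its Information Bottleneck Lagrangian. As the validation size $N$ grows, the worst-case slack in sufficiency that the best selector needs is, up to factors depending only on $M$,

$$N^{-1/2}\Big(1+(\log K)^{\frac12-\frac1{M-1}}+\log(1/\varepsilon)\sqrt{\varepsilon\log K}\Big).$$

When training is accurate enough to keep the last term bounded, *the price is bounded in $K$ exactly when $M\le3$*. The upper bound follows from finite-sample confidence limits that allow arbitrary input and latent dimensions and unbounded log-loss. For $M\ge4$, we also construct exact minimizers, all but one sharing a multiplier, on which BIB selects an infeasible model with probability tending to one as $N\to\infty$ and then $K\to\infty$, for suitable targets depending on $N$.

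## 1 Introduction

The Information Bottleneck (IB) asks for the most compressed representation $T$ of an input $X$ that retains $\alpha$ nats about a label $Y$ (Tishby et al., 2000). In practice, one trains several encoders on a variational Lagrangian (Alemi et al., 2017) and compares them on held-out data. BIB (Anonymous, 2026) draws a bootstrap ellipse for each candidate and keeps the most compressed one whose ellipse lies above $\alpha$. Each ellipse is calibrated for a fixed encoder, whereas the returned encoder is chosen after inspecting all $K$.

For arbitrary candidates, this selection effect is well understood. A union bound widens confidence limits by a factor of order $\sqrt{\log K}$, and Li and Long (2026) show that the corresponding penalty is sharp for unstructured lists. Related selection costs appear in regression (Berk et al., 2013) and selective prediction (Cieślak and Czyżewski, 2026). For the IB, Shamir et al. (2010) give deviation bounds that depend on alphabet sizes, and Farzaneh and Simeone (2025; 2026) obtain valid selection by multiple testing.

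These guarantees do not use the fact that the candidates approximately solve one family of optimization problems. One might hope that this fact makes them so similar that no correction is needed. We quantify how far that hope is justified.

### 1.1 Summary of contributions

- We determine the asymptotic minimax price of selection among $\varepsilon$-optimal encoders, up to constants depending on $M$ (Theorem 3.3). The lower bound covers every selector, including sequential tests and modified bootstraps.
- We give finite-sample simultaneous lower limits on the true $I(Y;T)$. For fixed $M$, their leading term is $o(\sqrt{\log K/N})$ as $K\to\infty$ and $\varepsilon\to0$ (Theorem 3.2).
- For $M\ge4$, we show that no fixed dilation of the BIB ellipses is valid uniformly over targets and candidate lists, even for exact minimizers (Corollary 4.2).

The proofs use the rate–distortion form of the IB (Harremoës and Tishby, 2007), its dual optimality condition (Csiszár, 1974; Lindsay, 1983), and polynomial approximation of mixtures in the manner of Ghosal and van der Vaart (2001). The building block of our example is the triangle that Soloff et al. (2025) used to show non-uniqueness of the nonparametric maximum likelihood estimator. It corresponds to the critical three-state Curie–Weiss–Potts model (Ellis and Wang, 1990).

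## 2 Selection in the information bottleneck

Let $(X,Y)\sim\mathbb P$, where $Y$ takes at most $M\ge2$ values, and put $d=M-1$. All spaces are standard Borel and logarithms are natural. The constants $c,C>0$ depend only on $M$ and may change between lines.

An encoder $p(dt|x)$ is **$\varepsilon$-optimal** at $\beta\in(0,1]$ if

$$\mathcal L_\beta=\beta I(X;T)-I(Y;T)$$

is within $\varepsilon$ of its infimum over all encoders.

### 2.1 Estimating sufficiency

A *candidate* consists of a multiplier $\beta_k$, an encoder $p_k(dt|x)$ and a decoder $q_k(y|t)$. Its variational sufficiency is

$$V_k=H(Y)+\mathbb E\log q_k(Y|T_k)\le I(Y;T_k).$$

The candidates are fixed before an i.i.d. validation sample of size $N$ is drawn. With $\mathbb P_N$ its empirical measure and $\hat H(Y)$ its label entropy, define

$$\hat I_k=\hat H(Y)+\mathbb P_N\int\log q_k(y|t)\,p_k(dt|x).$$

This is the BIB estimate averaged over the known encoder noise. Let $\hat I_k^+\ge\hat I_k$ be the largest value obtained by replacing $q_k$ with $(1-u)q_k+u/M$, for $u\in\{0,1/N,\dots,1\}$.

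### 2.2 The price of selection

A *selector* sees the target $\alpha$, the candidates and the sample. It succeeds if it returns a *feasible* candidate, one with $I(Y;T_k)\ge\alpha$.

**Definition 2.1.** The price $m_N(K,\varepsilon)$ is the infimum of those $m\ge0$ for which some selector succeeds with probability at least $0.95$ on every instance such that

- each of the $K$ encoders is $\varepsilon$-optimal at its own multiplier, and
- $\max_kV_k\ge\alpha+m/\sqrt N$.

Write $\bar\varepsilon=\sqrt\varepsilon\log(1/\varepsilon)$, with $\bar\varepsilon=0$ when $\varepsilon=0$, and set

$$\Gamma=\Gamma(K,\varepsilon)=1+(\log K)^{1/2-1/d}+\bar\varepsilon\sqrt{\log K}.$$

## 3 Simultaneous uncertainty quantification

### 3.1 Theory

#### 3.1.1 Scores of near-optimal encoders

Let $\eta(x)=\Pr(Y=\cdot\mid X=x)$ and $q_t=\Pr(Y=\cdot\mid T=t)$. The *score* of an encoder is

$$s(x,y)=\int\log q_t(y)\,p(dt|x),$$

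so that $I(Y;T)=H(Y)+\mathbb Ps$. Put $s_*(x,y)=\log\eta_y(x)$. Let $\mathcal F_b$ contain the scores of all encoders that are $\varepsilon$-optimal at some $\beta\in(b/2,b]$. The norm $\|\cdot\|$ is that of $L^2(\mathbb P)$.

**Lemma 3.1 (Covering the scores).** *Let $b\in(0,1]$ and $\varepsilon\in[0,1/4]$. For every $\mathbb P$:*

1. *Each $s\in\mathcal F_b$ satisfies $\|s-s_*\|\le C(\sqrt b+\bar\varepsilon)$.*
2. *For $0<\tau\le b/4$ and $\Lambda=\log(b/\tau)$, the class $\mathcal F_b$ is covered by at most $\exp(Cb^{-d/2}\Lambda^{M+1})$ balls of radius $C(\Lambda\sqrt\tau+\bar\varepsilon)$.*

**Proof outline.** Duality keeps $q_T$ within Hellinger distance of order $\sqrt b$ of $\eta(X)$, apart from an event controlled by $\varepsilon$. We cut the simplex into cells of that size. On each cell, the score is close to the mean map of an exponential family. The full proof is in Appendix A.1.

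#### 3.1.2 Confidence limits

**Theorem 3.2 (Simultaneous lower limits).** *Let $K\ge2$, $N\ge3$, $\varepsilon\in[0,1/4]$ and $\delta\in(0,1/2]$. Suppose each encoder is $\varepsilon$-optimal at its multiplier, with an arbitrary decoder. With probability at least $1-\delta$, for all $k$,*

$$I(Y;T_k)\ge\hat I_k^+-C\left(\frac{\Gamma+\sqrt{\log(1/\delta)}}{\sqrt N}+\frac{\log(K/\delta)\log^2N}{N}\right).\tag{1}$$

*Moreover, for each $k$, we have $\hat I_k^+\ge V_k-C/\sqrt N$ with probability at least $0.99$.*

**Proof outline.** At scale $b$, the scores have amplitude $\sqrt b$ and about $b^{-d/2}$ degrees of freedom. Their maximal fluctuation is therefore at most of order $b^{1/2-d/4}/\sqrt N$. The numerator stays bounded as $b\to0$ precisely when $d\le2$. Below $b=(\log K)^{-2/d}$, a union bound takes over. The full proof is in Appendix A.2.

#### 3.1.3 Minimax optimality

**Theorem 3.3 (The price of selection).** *For all $M\ge2$, $K\ge2$ and $\varepsilon\in(0,1/4]$,*

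$$c\,\Gamma(K,\varepsilon)\le\liminf_{N\to\infty}m_N(K,\varepsilon)\le\limsup_{N\to\infty}m_N(K,\varepsilon)\le C\,\Gamma(K,\varepsilon).$$

*The lower bound already holds for finite alphabets and pairwise distinct multipliers.*

**Proof outline.** Theorem 3.2 gives the upper bound. Each term of $\Gamma$ has its own testing lower bound, with the middle term coming from Section 4. The full proof is in Appendix A.4.

### 3.2 Methodology

Retain the candidates whose lower limit in (1), with $\delta=0.01$, is at least $\alpha$. Return the retained candidate with the smallest compression estimate. With probability at least $0.99$, every retained candidate is feasible. For large $N$, any given candidate with $V_k\ge\alpha+C\Gamma/\sqrt N$ is retained with probability at least $0.99$.

**Remark 3.4.** If $\bar\varepsilon^2\log K\le1$, the price has order $1$ for two or three classes, $(\log K)^{1/6}$ for four, and $(\log K)^{1/4}$ for five.

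## 4 An example with many exact minimizers

**Proposition 4.1.** *Let $M\ge3$ and $n\ge1$. There are a strictly positive law $\mathbb P_0$ on finite alphabets, a multiplier $\beta$, and exact minimizers $T_\sigma$ of $\mathcal L_\beta$, indexed by $\sigma\in\{\pm1\}^n$, with the following properties.*

1. *They have the same compression and the same sufficiency $\alpha_0<I(X;Y)$.*
2. *Their posteriors satisfy $|\log q_t(y)|\le C$.*
3. *Their scores are $s_\sigma=s_0+\sum_l\sigma_lf_l$, where $\mathbb P_0f_l=0$ and all eigenvalues of the Gram matrix of $f_1,\dots,f_n$ are at least $\lambda=cn^{-1-2/d}$.*

**Proof outline.** We place $2n$ small triangles of posteriors in the simplex. Each is tuned so that merging its vertices is exactly as good as partly resolving them. A fixed-point argument preserves all these ties despite the interactions between triangles. The full proof is in Appendix A.3.

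**Corollary 4.2 (Failure of pointwise ellipses).** *Let $M\ge4$, $K\ge2$ and $A\ge1$. There are a strictly positive finite law, $K+1$ exact minimizers with exact decoders and variational priors, and targets $\alpha_N$ with the following property. One candidate is feasible for all large $N$, but BIB, with any $B\ge3$ resamples and its ellipses dilated by $A$, satisfies*

$$\liminf_{N\to\infty}\Pr(\text{an infeasible candidate is certified and returned})\ge1-\frac{CA^2}{(\log K)^{(M-3)/(M-1)}}.$$

The proof is in Appendix A.5. The target must move with $N$ in such an example: for a fixed target and a fixed list, even point estimates eventually reject every infeasible candidate.

## 5 Limitations

We do not track the dependence of the constants on $M$, so (1) gives a rate rather than a numerical recipe. Using it also requires a bound on $\varepsilon$ relative to all encoders. Our guarantees concern sufficiency and do not certify compression.

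The minimax lower bound takes $N\to\infty$ with $K$ and $\varepsilon>0$ fixed. The minimizers in Proposition 4.1 share a multiplier. Any positive tolerance allows distinct multipliers, but the case of exact minimizers at distinct multipliers remains open.

## 6 Conclusion

Near-optimality lowers the cost of selecting an IB encoder below that of a union bound, by an amount that we have determined up to constants for each number of classes. With sufficiently accurate training, a margin of order $N^{-1/2}$ that does not grow with $K$ suffices asymptotically for two or three classes. From four classes on, no selector achieves this.

## A Proofs

Throughout, $|\cdot|$ is the Euclidean norm and $\Delta$ is the simplex of label distributions.

### A.1 Proof of Lemma 3.1

Fix an $\varepsilon$-optimal encoder at $\beta\in(b/2,b]$, and put $\rho(x,q)=\mathrm{KL}(\eta(x)\|q)/\beta$. Then

$$J:=I(X;T)+\mathbb E\rho(X,q_T)=\big(\mathcal L_\beta+I(X;Y)\big)/\beta.$$

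**Duality.** For a probability measure $r$ on $\Delta$, define

$$Z_r(x)=\int e^{-\rho(x,q)}r(dq),\qquad F(r)=-\mathbb E\log Z_r(X).$$

The kernel is continuous in $q$ and at most one, so $F$ is weakly lower semicontinuous. It is finite at the point mass on the uniform distribution. Hence it attains a finite minimum $F_*$ at some $r_*$. Write $Z_*=Z_{r_*}$.

The encoder $e^{-\rho(x,q)}r_*(dq)/Z_*(x)$ has $J$-value at most $F_*$, because replacing a prior and decoder by the true marginal and posterior can only lower the objective. Our encoder therefore satisfies

$$J\le F_*+\varepsilon/\beta.\tag{2}$$

Put $w(dx)=\mathbb P(dx)/Z_*(x)$. Differentiating $F((1-u)r_*+u\delta_q)$ at $u=0^+$, by monotone convergence, gives

$$\int e^{-\rho(x,q)}w(dx)\le1\qquad(q\in\Delta).\tag{3}$$

**Cells.** Let $j_y(x)=1+\lfloor\sqrt{\eta_y(x)/b}\rfloor$ and $c_y=bj_y^2$, so that $\eta_y\le c_y\le4$. A *cell* is a nonempty set of inputs with a common vector $j$. Since $\sqrt\eta$ lies on the unit sphere, there are at most $Cb^{-d/2}$ cells.

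Take a posterior $\eta'$ from a cell and put $q=(\eta'+b\mathbf 1)/(1+Mb)$. Throughout the cell, $|\eta_y-q_y|\le Cbj_y$ and $q_y\ge cbj_y^2$. Thus $\mathrm{KL}(\eta\|q)\le\chi^2(\eta\|q)\le Cb$, and (3) shows that each cell has $w$-mass at most $C$.

Since $\rho(x,q)\ge|\sqrt\eta-\sqrt q|^2/b$, summing over cells gives

$$\int e^{-\rho(x,q)/2}w(dx)\le C\qquad(q\in\Delta).\tag{4}$$

**Tails of the distortion.** Abbreviate $\rho=\rho(x,q_t)$. By (3), the measure $\bar\mu=e^{-\rho}w(dx)P_T(dt)$ has mass at most one. Let $f$ be the density of the law of $(X,T)$ with respect to $\bar\mu$, which exists because $J<\infty$. Since $\mathbb E\log f=J-F_*$, (2) gives

$$\int(f\log f-f+1)\,d\bar\mu\le\varepsilon/\beta.$$

The integrand is nonnegative, and it is at least $f(1+\rho/4)$ on $\mathcal B=\{\log f>2+\rho/4\}$. Off $\mathcal B$, we have $fe^{\rho/4}\le e^{2+\rho/2}$. Together with (4), this yields

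$$\mathbb E[1+\rho;\mathcal B]\le8\varepsilon/b,\qquad\mathbb E[e^{\rho/4};\mathcal B^c]\le C.\tag{5}$$

**Local coordinates.** Take $0<\tau\le1/4$ with $\tau\ge\varepsilon$. Set $\tilde q_t=(1-\tau)q_t+\tau/M$. Then

$$\tilde\rho:=\rho(x,\tilde q_t)\le\rho+4\tau/b.$$

Define $\tilde s$ like $s$, using $\tilde q_t$. We have $-2\tau\le\log(\tilde q_t/q_t)\le\sqrt{\tau/q_t}$ coordinatewise, and $Y\sim q_T$ given $T$. Jensen's inequality therefore gives $\|s-\tilde s\|^2\le C\tau$.

Let $\omega_y=j_y\log(\tilde q_t(y)/c_y)$, which depends on $x$ only through its cell, and let $\bar\omega(x)=\int\omega\,p(dt|x)$. Then

$$\tilde s(x,y)=\log c_y+\bar\omega_y(x)/j_y.$$

For every vector field $v(x)$,

$$\|v_y/j_y\|^2\le b\,\mathbb E|v|^2,\qquad\|s_*-\log c_y\|^2\le4Mb.\tag{6}$$

The second bound uses $\log z\le2(\sqrt z-1)$.

We claim that

$$|\omega|^2\le C(1+\tilde\rho)\log^2(1/\tau),\qquad\text{and}\qquad|\omega|\le C(\Lambda+\rho)\ \text{ if }\tau\le b/4.\tag{7}$$

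Fix $y$, and write $a=\eta_y/b$, $\theta=\tilde q_t(y)/b$, $j=j_y$ and $h=1+\sqrt{\tilde\rho}$. The inequalities

$$(\sqrt a-\sqrt\theta)^2\le a\log(a/\theta)-a+\theta\le\tilde\rho$$

give $|\sqrt\theta-j|\le h$. If $\sqrt\theta\ge j/2$, then $|\omega_y|\le4h$, which suffices for both claims. Otherwise $j\le2h$ and $|\omega_y|\le2h\log(4M/\tau)$, proving the first claim.

For the second claim in this remaining case, $j=1$ gives $|\omega_y|\le\log(Mb/\tau)$. If $j\ge2$, then $a\ge j^2/4$, and

$$|\omega_y|\le j(\log4+1+\tilde\rho/a)\le6h+2\tilde\rho.$$

This proves (7).

**Truncation.** Suppose first that $\varepsilon>b/4$, and take $\tau=\varepsilon$. Then (5)–(7) give $\|s-s_*\|\le C\bar\varepsilon$, proving both assertions.

We may now assume $\varepsilon\le\tau\le b/4$, since the assertion for $\tau<\varepsilon$ follows from that for $\tau=\varepsilon$. Choose $R=C_1\Lambda$, with $C_1\ge1$ so large that $|\omega|>R$ implies $\rho>8\Lambda$. Apply the first bound in (7) on $\mathcal B$ and the second off $\mathcal B$. By (5),

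$$b\,\mathbb E\big[|\omega|^2;|\omega|>R\big]\le C(\tau+\bar\varepsilon^2).\tag{8}$$

Taking $\tau=b/4$ and using (6) proves the first assertion.

**Comparison with an exponential family.** Let $\tilde r$ be the law of $\tilde q_T$, and put $g(dt|x)=e^{-\tilde\rho}P_T(dt)/Z_{\tilde r}(x)$. By (2),

$$\mathbb E\,\mathrm{KL}\big(p(\cdot|X)\|g(\cdot|X)\big)=I(X;T)+\mathbb E\tilde\rho-F(\tilde r)\le6\tau/b.$$

On a fixed cell, let $E=\{t:|\omega|\le R\}$. Let $v(x)$ be the mean of $\omega$ under $g(\cdot|x)$ conditioned on $E$, or zero if $P_T(E)=0$. Since $|v|\le R$ and $\int_E(\omega-v)\,dg=0$,

$$|\bar\omega-v|\le2\int_{E^c}|\omega|\,dp+2R\|p-g\|_1.$$

Pinsker's inequality, (6) and (8) now give

$$\|s-(\log c_y+v_y/j_y)\|\le C(\Lambda\sqrt\tau+\bar\varepsilon).\tag{9}$$

**Counting.** Put $z_y=(\eta_y-c_y)/(bj_y)\in[-2,0]$. On a cell, $-\tilde\rho$ is the sum of a function of $x$, a function of $t$, and $(b/\beta)\langle z,\omega\rangle$. Hence

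$$v=\frac{\int\omega\,e^{\gamma\langle z,\omega\rangle}\pi(d\omega)}{\int e^{\gamma\langle z,\omega\rangle}\pi(d\omega)}$$

for some $\gamma\in[1,2]$ and some probability measure $\pi$ on $\{|\omega|\le R\}$.

The denominator is at least $e^{-CR}$. Replace the exponential by its Taylor polynomial of degree $\lceil C_2R\rceil$. The resulting polynomials in $z$ have $O(R^M)$ coefficients, each bounded by $e^{CR}$. Round these to multiples of $e^{-C_3R}$.

Choosing first $C_2$ and then $C_3$ large enough, the ratio changes uniformly by at most $e^{-R}\le\sqrt{\tau/b}$. There are at most $\exp(CR^{M+1})$ rounded ratios per cell. Multiplying over cells and applying (6) and (9) proves the second assertion. ∎

### A.2 Proof of Theorem 3.2

Put $\kappa=\log(2K)$ and $\ell=\log(1/\delta)$. Since $\hat I_k^+\le\log M$, we may assume $\kappa+\ell\le N$. It suffices to obtain failure probability $Ce^{-\ell}$, since we can then increase $\ell$ by a constant.

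**Removing the decoders.** Let $s_k$ be the score of encoder $k$. Define $s'$ in the same way using any other decoder $q'$. By Jensen's inequality,

$$\mathbb Ee^{s'-s_k}\le\mathbb E\frac{q'(Y|T_k)}{q_{T_k}(Y)}\le1.$$

By Markov's inequality, except with probability $e^{-\ell}$, all $K(N+1)$ decoders satisfy

$$N\mathbb P_N(s'-s_k)\le\log(K(N+1))+\ell.$$

Let $p_Y$ be the label law. We have $\hat H(Y)\le-\mathbb P_N\log p_Y$ and $\mathbb E\,p_Y(Y)^{-1/2}\le\sqrt M$. Bernstein's inequality gives $\hat H(Y)-H(Y)\le C\sqrt{\ell/N}$, except with probability $e^{-\ell}$. It remains to bound $\max_k(\mathbb P_N-\mathbb P)s_k$.

**Truncation.** Every score, including $s_*$, is nonpositive and satisfies $\mathbb Ee^{-s/2}\le\sqrt M$. Replacing $s$ by $\max(s,-2\log N)$ increases it pointwise and changes its mean by at most $C/N$. This replacement also contracts $L^2$ distances, so we work with truncated scores.

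For a truncated score or a difference of two, denoted by $f$, Bernstein's inequality gives

$$(\mathbb P_N-\mathbb P)f\le C\big(\|f\|\sqrt{x/N}+x\log N/N\big)\tag{10}$$

except with probability $e^{-x}$. This handles $s_*$, whose norm is at most $C$.

**Small multipliers.** Group the candidates by $b=2^{-i}$, $i\ge0$, with $\beta_k\in(b/2,b]$. If $b\le\kappa^{-2/d}$, Lemma 3.1 gives $\|s_k-s_*\|\le C(\kappa^{-1/d}+\bar\varepsilon)$. Applying (10) with $x=\kappa+\ell$ handles all these candidates at once.

**Chaining.** Fix $b>\kappa^{-2/d}$, so that $i\le C\kappa$. Put $h_l=\sqrt b\,l2^{-l}$. Let $l_*$ be the first $l\ge1$ with $h_l\le\bar\varepsilon+\kappa^{-1/2}$. Then $l_*\le C\log(2\kappa)$.

For $1\le l<l_*$, apply Lemma 3.1 with $\tau=b4^{-l}$. It provides a $Ch_l$-net, chosen among the candidates in this group, of log-cardinality at most $Cb^{-d/2}l^{M+1}$. Join $s_*$ to each $s_k$ through its nearest points in the successive nets.

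The links at level $l<l_*$ have norm at most $Ch_l$. The logarithm of their number is at most

$$H_l=\min(\kappa,\ Cb^{-d/2}l^{M+1}).$$

Apply (10) to them with $x=H_l+i+l+\ell$. The failure probabilities sum over all $i$ and $l$ to at most $Ce^{-\ell}$. Along a chain, the square-root terms total at most

$$\frac C{\sqrt N}\sum_{l\ge1}h_l\sqrt{b^{-d/2}l^{M+1}+i+l+\ell}\le\frac C{\sqrt N}\big(b^{1/2-d/4}+1+\sqrt\ell\big).$$

Here $b^{1/2-d/4}\le1$ if $d\le2$, and $b^{1/2-d/4}\le\kappa^{1/2-1/d}$ otherwise. The linear terms total at most $C(\kappa+\ell)\log^2N/N$.

The final links have norm at most $C(\bar\varepsilon+\kappa^{-1/2})$. There are at most $K$ of them, so (10) with $x=\kappa+\ell$ completes the proof of (1).

**The lower estimate.** Fix $k$. Write $q^u=(1-u)q_k+u/M$, evaluated at $(Y,T_k)$, and put $D(u)=-\mathbb E\log q^u$. This function is convex, $D(0^+)\le D(0)$, and on $(0,1]$,

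$$D'(u)=\mathbb E\frac{q_k-1/M}{q^u}\le2M.$$

Choose the first positive grid point with $D'(u)\ge0$, or $u=1$ if there is none. Then $D(u)\le D(0)+2M/N$.

We also have $\mathbb E[1/q^u]\le M$. This is immediate for $u=1$. Otherwise it follows from $D'(u)\ge0$ and

$$(1-u)\mathbb E[q_k/q^u]+u\,\mathbb E[1/(Mq^u)]=1.$$

Thus $\log q^u$, and hence its average over the encoder, has second moment at most $C$.

Finally, for every label law,

$$\mathbb E(\hat H(Y)-H(Y))^2\le C/N.\tag{11}$$

Indeed, the difference is bounded by $\log M$ in absolute value. It equals a centered average of variance at most $C/N$, minus a divergence of mean at most $(M-1)/N$. Chebyshev's inequality finishes the proof. ∎

### A.3 Proof of Proposition 4.1

**One triangle.** Work in $\mathbb V=\{\theta\in\mathbb R^M:\sum_y\theta_y=0\}$. For $j=1,2,3$, put

$$a_j=2\sqrt{\log2}\,\big(e_j-\tfrac13(e_1+e_2+e_3)\big).$$

For $\xi=(\xi_0,\dots,\xi_3)$, define

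$$D_\xi(\theta)=\sum_{j=1}^3\frac{1+\xi_j}{3}\exp\big((1+\xi_0)\langle a_j,\theta\rangle-|\theta|^2/2\big).$$

We claim that $D_0$ has maximum one, attained exactly at $\theta_0=0$ and $\theta_j=a_j/2$.

By the variational formula for log-sum-exp, the maximizers are the points $\sum_jp_ja_j$ for which $p$ maximizes $H(p)+2\log2\,|p|^2$. Such a $p$ is interior, and $-\log p_j+4p_j\log2$ is independent of $j$. By strict convexity, two coordinates agree.

For $p=(x,\frac{1-x}2,\frac{1-x}2)$, the objective is $H_2(x)-3x(1-x)\log2$ plus a constant, where $H_2$ is binary entropy. Its derivative vanishes at $1/3$, $1/2$ and $2/3$. There are no other zeros, because its second derivative has only two. The maxima are at $1/3$ and $2/3$, and they are equal by symmetry. This proves the claim.

The three summands of $D_0$ at $\theta_0,\dots,\theta_3$ form the columns of

$$W^0=\big[\ \tfrac13\mathbf 1\ \big|\ \tfrac12I_3+\tfrac16\mathbf 1\mathbf 1^\top\ \big].$$

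Fix disjoint closed balls around these four points. Let $\Phi(\xi)\in\mathbb R^4$ list the maxima of $D_\xi-1$ on the balls. Each maximizer is unique at $\xi=0$, so the envelope theorem gives $\Phi(\xi)=Q\xi+o(|\xi|)$, where

$$(Q\xi)_0=\tfrac13\sum_{j=1}^3\xi_j,\qquad(Q\xi)_l=\tfrac12\xi_l+\tfrac16\sum_{j=1}^3\xi_j+|\theta_l|^2\xi_0\quad(l=1,2,3).$$

If $Q\xi=0$, the first equation and the sum of the others give $\xi_0=0$, and then $\xi=0$. Thus $Q$ is invertible.

**Many triangles.** Choose $L$-separated centers $z_1,\dots,z_{2n}\in\mathbb V$ of norm at most $CLn^{1/d}$. Set

$$\beta=L^{-4}n^{-2/d},\qquad\iota(\theta)=\mathbf 1/M+\sqrt{\beta/M}\,\theta,\qquad\rho(a,\theta)=\mathrm{KL}(\iota(a)\|\iota(\theta))/\beta.$$

In the rest of this proof, $o(1)$ refers to $L\to\infty$, uniformly in $n$. At the end, we fix $L$ large, depending only on $M$.

All the points $\iota(z_i)$ lie within $C/L$ of the uniform distribution. Taylor expansion therefore gives $\rho(a,\theta)=|a-\theta|^2/2+o(1)$ when $a$ and $\theta$ are within a bounded distance of the same center. On the whole simplex, Pinsker's inequality gives

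$$\rho(a,\theta)\ge|a-\theta|^2/(2M).\tag{12}$$

Give triangle $i$ a parameter $\xi^i$ with $|\xi^i|\le1/2$. For $x=(i,j)$, define

$$a_x=z_i+(1+\xi_0^i)a_j,\qquad w_x=\tfrac13(1+\xi_j^i)e^{(1+\xi_0^i)^2|a_j|^2/2},$$

and put $D(\theta)=\sum_xw_xe^{-\rho(a_x,\theta)}$. If $z_i$ is a nearest center to $\theta\in\iota^{-1}(\Delta)$, then, uniformly,

$$D(\theta)=D_{\xi^i}(\theta-z_i)+o(1).\tag{13}$$

Indeed, the other centers are $L$-separated and at distance at least $L/2$, so they contribute $o(1)$ by (12). For triangle $i$, use the Taylor expansion at bounded distances and (12) at large distances.

**Making the ties exact.** The maxima of $D-1$ on the four balls translated by $z_i$ equal $\Phi(\xi^i)+E_i$. Here $E_i$ is continuous in all the parameters, and $|E_i|\le e_L=o(1)$. For large $L$, the map

$$(\xi^i)_i\longmapsto\big(\xi^i-Q^{-1}(\Phi(\xi^i)+E_i)\big)_i$$

sends the product of the balls of radius $2\|Q^{-1}\|e_L$ into itself. Brouwer's theorem gives a fixed point, with every $\xi^i=o(1)$.

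At this fixed point, all $8n$ maxima of $D$ equal one. By (13), $D<1$ outside the balls. Hence $D\le1$ everywhere, with equality at points

$$\theta_t=z_i+\theta_l+o(1),\qquad t=(i,l),\quad l=0,\dots,3.$$

**The law and its minimizers.** Each $W(x|t)=w_xe^{-\rho(a_x,\theta_t)}$ is a probability distribution in $x$. Let $r_0$ be uniform on the $8n$ values of $t$. Define $\mathbb P_0$ by $P_X=Wr_0$ and $\eta(x)=\iota(a_x)$.

For any encoder and any decoder $q$, the bound $D\le1$ and Gibbs' inequality give

$$I(X;T)+\beta^{-1}\mathbb E\,\mathrm{KL}(\eta(X)\|q(\cdot|T))\ge H(X)+\mathbb E\log w_X.\tag{14}$$

Every positive probability vector $r$ with $Wr=P_X$ defines an encoder through the joint law $r(t)W(x|t)$. With decoder $\iota(\theta_t)$, it attains equality in (14). It therefore minimizes $\mathcal L_\beta$. Its true posterior is $q_t=\iota(\theta_t)$, since otherwise that posterior would violate (14). This proves property 2.

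By (12), $W$ differs from the block-diagonal matrix with blocks $W^0$ by $o(1)$ in both maximal absolute row sum and maximal absolute column sum. The same then holds in Euclidean operator norm.

Split $W=[W_c\mid W_o]$ into the columns with $l=0$ and the rest. The matrix $W_o$ is invertible. In these norms, $U=W_o^{-1}W_c$ is within $o(1)$ of the block-diagonal matrix with blocks $\frac13\mathbf 1$. For $v\in[-1,1]^{2n}$, put

$$r_v=r_0+\frac{(v,-Uv)}{16n}.$$

Then $r_v>0$ and $Wr_v=P_X$. Its entries sum to one because the columns of $W$ do. Thus each $r_v$ defines a minimizer.

**Separation of the scores.** Let $s_v$ be the corresponding score. Since $W(r_v-r_0)=0$,

$$(s_v-s_0)(x,y)=\frac{\sqrt{\beta M}}{16nP_X(x)}\,[S(v,-Uv)]_{x,y},$$

where

$$S_{(x,y),t}=\frac{W(x|t)}{\sqrt{\beta M}}\log\frac{q_t(y)}{\eta_y(x)}=(1+o(1))\,W(x|t)(\theta_t-a_x)_y.$$

As before, $S$ is within $o(1)$ in operator norm of the block-diagonal matrix with entries $W^0(j|l)(\theta_l-a_j)_y$. Each block maps $(1,-\frac13,-\frac13,-\frac13)$ to the nonzero array $(-a_j/12)_{j=1}^3$. Since $\mathbb P_0(x,y)=(1+o(1))/(6nM)$, the linear map $v\mapsto s_v-s_0$ satisfies

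$$\|s_v-s_0\|^2\ge c\beta|v|^2/n.\tag{15}$$

The sufficiency $H(Y)+\mathbb P_0s_v$ is affine in $v$. Divide the $2n$ coordinates into pairs. On pair $l$, choose a vector $v^l$ of maximum norm one along which sufficiency is constant. Take $f_l=s_{v^l}-s_0$, and let $T_\sigma$ correspond to $\sum_l\sigma_lv^l$. Then (15) proves property 3.

These minimizers have equal sufficiency and equal Lagrangian, hence equal compression. Finally, $\alpha_0<I(X;Y)$ because $W>0$ and the posteriors $\eta(x)$ are distinct. ∎

### A.4 Proof of Theorem 3.3

The selector in Section 3.2 proves the upper bound.

For the lower bounds, we fix candidates whose decoders are exact under a finite law $\mathbb P_0$, and then perturb the law. Put $\varphi_k=s_k-\log\mathbb P_0(Y=y)$, with the score computed under $\mathbb P_0$. Under any $\mathbb P\ll\mathbb P_0$, the chain rule and data processing give

$$\mathbb P\varphi_k-\mathrm{KL}(\mathbb P\|\mathbb P_0)\le V_k\le I(Y;T_k)\le\mathbb P\varphi_k+\mathrm{KL}(\mathbb P\|\mathbb P_0).\tag{16}$$

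The divergence will always be $O(1/N)$, with $K$ and $\varepsilon$ fixed. Lists shorter than $K$ are padded by repetition. It suffices to obtain each term of $\Gamma$ separately.

**The constant term.** Let $X=Y\in\{0,1\}$ and $\beta=1$, so that every encoder is optimal. With an internal fair coin $U$, take $T_1=YU$ and $T_2=(1-Y)U$. If $p=\Pr(Y=1)$, then

$$I(Y;T_1)=H_2(p/2)-p\log2.$$

The derivative at $p=1/2$ is $\frac12\log3-\log2\ne0$, and that of $I(Y;T_2)$ has the opposite sign.

Let $\alpha$ be the common value at $p=1/2$, and consider $p=1/2\pm1/(4\sqrt N)$. Under each law, exactly one encoder is feasible, with slack at least $c/\sqrt N$ by (16). For large $N$, the sample laws have total variation distance at most $1/2$. Every selector therefore fails with probability at least $1/4$ under one of them.

**The optimization term.** Let $Y\in\{0,1\}$ with $\Pr(Y=1)=\varepsilon$. Let $X=(Y,U_1,\dots,U_K)$, where under $\mathbb P_0$ the $U_k$ are fair bits, independent of each other and of $Y$. Take $T_k=YU_k$ and $\beta=1$.

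Obtain $\mathbb P_k$ by changing $\Pr(U_k=1\mid Y=1)$ to $1/2+\mu$, where $\mu^2=\log K/(8N\varepsilon)$. Under all these laws, each encoder has excess Lagrangian $I(X;T\mid Y)\le\varepsilon\log2$.

Under $\mathbb P_k$, the other candidates keep their common sufficiency $\alpha_0$, while

$$\mathbb P_k\varphi_k-\alpha_0=\mu\varepsilon\log\frac{2-\varepsilon}{\varepsilon}\ge\bar\varepsilon\sqrt{\frac{\log K}{8N}}.$$

Place $\alpha$ halfway across this gap. Success then requires identifying $k$.

The sample likelihood ratios $L_k$ satisfy $\mathbb E_0L_k^2=(1+4\varepsilon\mu^2)^N\le\sqrt K$. The average success probability is thus at most

$$K^{-1}\mathbb E_0\max_kL_k\le K^{-1}\Big(\sum_k\mathbb E_0L_k^2\Big)^{1/2}\le K^{-1/4}<0.95.$$

**The middle term.** We may assume $M\ge4$, since otherwise this term is bounded. Apply Proposition 4.1 with $n=\lfloor\log_2K\rfloor$, and put

$$\gamma=n\sqrt\lambda\ge c(\log K)^{1/2-1/d}.$$

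By the first lower bound, we may also assume that $\gamma$ exceeds a large constant. We use Assouad's method.

Let $G$ be the Gram matrix of the $f_l$, and put $g=\sqrt\lambda\,G^{-1}f$. The functions $g_l$ are centered, their Gram matrix is at most the identity, and $\langle f_l,g_j\rangle=\sqrt\lambda\,\mathbf 1\{l=j\}$. For large $N$, define

$$d\mathbb P_\sigma=\Big(1+\frac1{4\sqrt N}\sum_l\sigma_lg_l\Big)d\mathbb P_0.$$

These densities tend uniformly to one. Conditional entropies are infima of expected nonnegative losses, so $H(X|T)$ and $H(Y|T)$ change by factors $1+o(1)$, uniformly over encoders. All the candidates are therefore $\varepsilon/2$-optimal for large $N$.

With $\varphi_0=s_0-\log\mathbb P_0(Y=y)$, we have

$$\mathbb P_\sigma\varphi_{\sigma'}=\alpha_0+\frac{A_\sigma+\sqrt\lambda\langle\sigma,\sigma'\rangle}{4\sqrt N},\qquad A_\sigma=\sum_l\sigma_l\langle\varphi_0,g_l\rangle.$$

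For uniformly random $\sigma$, we have $\mathbb EA_\sigma^2\le\|\varphi_0\|^2\le C$. Hence $|A_\sigma|\le\gamma/16$ with probability at least $0.99$. Set

$$\alpha=\alpha_0+\frac{7\gamma}{32\sqrt N}.$$

For each such $\sigma$, candidate $\sigma$ has slack at least $(\gamma/64-o(1))/\sqrt N$.

Laws differing in one sign have $\chi^2$-divergence at most $(1+o(1))/(4N)$. Their sample laws are therefore within total variation distance $1/2$. Any selector gets each sign wrong with probability at least $1/4$, so it gets at least $n/8$ signs wrong with probability at least $1/7$.

On that event, its choice $\hat\sigma$ has $\langle\sigma,\hat\sigma\rangle\le3n/4$. If also $|A_\sigma|\le\gamma/16$, then (16) shows that the choice is infeasible for large $N$. Some instance with the stated slack thus has failure probability at least $1/7-0.01>0.05$.

**Distinct multipliers.** Changing $\beta$ to $\beta'$ changes an encoder's excess Lagrangian by at most $|\beta-\beta'|H(X)$. All three constructions have finite alphabets and excess at most $\varepsilon\log2<\varepsilon$. Their multipliers can therefore be made pairwise distinct. ∎

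### A.5 Proof of Corollary 4.2

Use Proposition 4.1 with $n=\lfloor\log_2K\rfloor$, pad the list to length $K$, and put $\gamma=n\sqrt\lambda$. With $\alpha_N=\alpha_0+1/N$, all these candidates are infeasible.

By the central limit theorem,

$$\sqrt N\big(\max_\sigma\hat I_\sigma-\alpha_N\big)\ \Rightarrow\ G_0+\sum_{l=1}^n|G_l|,$$

where the vector $(G_l)$ is centered Gaussian and $\operatorname{Var}G_l\ge\lambda$ for $l\ge1$. The limit has mean at least $\gamma\sqrt{2/\pi}$. It is a maximum of Gaussian variables of variance at most $C$, so its variance is at most $C$ by the Gaussian Poincaré inequality. It therefore exceeds $\gamma/2$ with probability at least $1-C/\gamma^2$.

Let $\hat\sigma$ be the maximizer, and consider its BIB ellipse. The $B$ squared Mahalanobis distances sum to at most $2(B-1)$, using a pseudoinverse if necessary. Their 95% order statistic is thus at most $40$. The lower edge of the dilated ellipse differs from $\hat I_{\hat\sigma}$ by at most

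$$CA\Big(\frac1B\sum_{j=1}^B(\hat I^{*j}_{\hat\sigma}-\hat I_{\hat\sigma})^2\Big)^{1/2},$$

where $\hat I^{*j}_{\hat\sigma}$ are the bootstrap replicates.

Conditionally on the sample, this quantity has second moment at most $CA^2/N$, by (11) and the boundedness of the scores. The same bound holds if the encoder noise is sampled rather than averaged, since $|\log q_t|\le C$. Hence $\hat\sigma$ is certified with limiting probability at least $1-CA^2/\gamma^2$.

Finally, add an exact minimizer $T'$ at a small multiplier $\beta'$. Comparison with $T=X$ gives

$$I(Y;T')\ge I(X;Y)-\beta'H(X)>\alpha_0,$$

so $T'$ is feasible for large $N$. Optimality of $T_\sigma$ at $\beta$ forces $I(X;T')>I(X;T_\sigma)$.

With exact priors, the compression estimates are averages of bounded functions, and their upper limits converge in probability to the true values. Thus, outside an event of vanishing probability, BIB prefers any certified $T_\sigma$ to $T'$. Since $\gamma^2\ge c(\log K)^{(M-3)/(M-1)}$, the corollary follows. ∎
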